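\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$\medskip}
\title{Exact Nonlinear Criteria for Size-Independent Synchronization
of Undirected Time-Varying Dynamical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}
\begin{minipage}{15cm}
{\it Abstract:} {\bf We determine exactly when bounds on the Laplacian
eigenvalues guarantee synchronization of nonlinear networks,
whatever their size and however their links change. The links are
undirected and nonnegative, and the inner-coupling matrix $A$ is constant.
The nodes are identical, with a $C^2$ vector field having bounded first and
second derivatives and a compact attractor, which may be chaotic. Three
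properties are proved equivalent: exponential synchronization from a
mean-square neighborhood of the attractor, uniformly over the networks;
uniform global exponential synchronization of pinning-controlled networks
with the same eigenvalue bounds; and the solvability of inequalities that
involve no graph. When only a lower bound $a$ on the algebraic connectivity
is given and $\exp(-tA)$ converges, the criterion is
$\dot V\le a\,d^2-c|e|^2$. Here $V$ is a Lyapunov function for the error $e$
of one node, its Hessian times $A$ must define a possibly degenerate metric,
and $d$ is the distance from zero to $e$ in this metric. Two examples give
thresholds that linearization misses. In one of them, quadratic Lyapunov
functions are arbitrarily conservative.}
\end{minipage}
\end{center}

\section*{\centering I. INTRODUCTION}

In many biological and engineered networks, links appear, disappear and
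change strength while the nodes evolve. L\"u and Chen [1] formulated a
general model for such networks and asked how synchronization depends on the
inner coupling and on the spectral data of the coupling configuration
matrix. Their necessary and sufficient criterion for the time-varying case
assumes eigenvectors of fixed direction. It is obtained by linearization, so
it also leaves open whether the {\it region of synchrony} survives as the
number of nodes grows.

Later work, surveyed in [2], follows two main lines. The first extends the
master stability function of Pecora and Carroll [3]. It reduces the problem
to the dimension of one node under fast switching [4] or for commuting
Laplacians [5,6]. For general time variation, the tests in [7,8] retain the
variational equation of the whole network. All these results are local. The
second line treats the nonlinear equations, usually with a sum of identical
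quadratic functions, and gives sufficient conditions for free networks
[9--12] and pinning-controlled networks [13]. Arcak and Sontag [14] used
sums of convex functions as a sufficient test at an equilibrium. In the
converse direction, Andrieu, Jayawardhana and Tarbouriech [15] derived
infinitesimal necessary conditions in terms of Riemannian metrics, and
Mangesius and Delvenne [16] showed that additive Lyapunov functions of
linear consensus systems must be convex. To our knowledge, no condition has
been shown to be both necessary and sufficient for general nonlinear nodes
on networks constrained only by their eigenvalues.

This paper gives such a condition. We consider undirected networks with
nonnegative weights and a constant inner-coupling matrix $A$. The node
vector field has bounded first and second derivatives and a compact
attractor. Synchronization is required to be exponential and to hold from a
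mean-square neighborhood, with constants independent of the network. Suppose
first that only $\lambda_2(t)\ge a>0$ is known and that $\exp(-tA)$ converges
as $t\to\infty$. Then all these networks synchronize in this sense if and
only if there is a function $V(e,s)$, comparable to $|e|^2$, such that
\[
v^T\,\nabla_e^2V\,A\,v\ \ge\ 0\quad\mbox{for all }v,\qquad\qquad
\dot V(e,s)\ \le\ a\,d_s(e)^2-c\,|e|^2 .
\]
Here $c>0$, $\dot V$ is the derivative along two {\it uncoupled} nodes $s$
and $s+e$, with $s$ near the attractor, and $d_s(e)$ is the geodesic distance
from $0$ to $e$ for the quadratic form on the left. If the largest
eigenvalue is bounded as well, we obtain an exact criterion for every $A$.
In both cases the same criterion is necessary and sufficient for uniform
{\it global} exponential synchronization under pinning control.

Several tools are borrowed. The construction of an additive function by
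convex separation follows the construction of entropy by Feinberg and Lavine
[17]; see also [18]. Smoothing by perturbing the coefficients is Krylov's
device [19]. The duality between eigenvalue bounds and embeddings of the
nodes appears in [20]. The lower bound on dissipation through $d_s$ is a
vector form of the Stroock--Varopoulos inequality; see [21].

Section II describes the models and proves two lemmas. Section III proves the
criteria, first for controlled and then for free networks, and applies them
to two examples. The main result is Theorem 3. Section IV concludes.

\section*{\centering II. FREE AND CONTROLLED TIME-VARYING NETWORKS}

\subsection*{A. The Network Models}

The {\it free network} is
\begin{equation}\label{free}
\dot x_i=f(x_i)+\sum_{j\ne i}c_{ij}(t)\,A\,(x_j-x_i),\qquad
x_i\in\R^n,\quad i=1,\dots,N,
\end{equation}
where $A\neq0$ is a real matrix and the weights $c_{ij}=c_{ji}\ge0$ are
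measurable and locally bounded. The Laplacian $L(t)$ has off-diagonal entries
$-c_{ij}(t)$, zero row sums, and eigenvalues
$0=\lambda_1\le\lambda_2(t)\le\dots\le\lambda_N(t)$. We fix
$0<a<b\le\infty$. The next two assumptions hold throughout.

\head{Assumption 1:} $f\in C^2(\R^n,\R^n)$, and its first and second
derivatives are bounded by $\ell$. Its flow $\theta_t$ has a nonempty,
compact, asymptotically stable set $S$ with $\theta_tS=S$ for all $t$.

\head{Assumption 2:} If $b=\infty$, then $\exp(-tA)$ converges as
$t\to\infty$.
\medskip

For $b=\infty$, a linear change of coordinates then gives
$A=\mathrm{diag}(A_1,0)$ with $A_1+A_1^T>0$. We split vectors of $\R^n$
accordingly as $(y,z)$, the coupled and uncoupled parts. If $b<\infty$ or $A$
is invertible, then $y$ is the whole vector, $A_1=A$, and $z$ is absent.

\head{Definition 1:} The {\it free class} consists of all networks
\eqref{free}, of all sizes $N\ge2$, with $a\le\lambda_2(t)$ and
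$\lambda_N(t)\le b$ for all $t$. It {\it synchronizes uniformly} if there are
$\delta,K_0,\gamma>0$ such that, for every network in the class and every
$s_0\in S$,
\begin{equation}\label{sync}
\frac1N\sum_i|x_i(0)-s_0|^2\le\delta^2\ \ \Longrightarrow\ \
\sum_i|x_i(t)-\bar x(t)|^2\le K_0\exp(-\gamma t)\sum_i|x_i(0)-\bar x(0)|^2
\end{equation}
for all $t\ge0$, where $\bar x=N^{-1}\sum_ix_i$.
\medskip

The initial states in \eqref{sync} include a product $E\times\dots\times E$
as in [1], with a ball $E$ that does not depend on $N$. They also include
states in which a small fraction of the nodes is displaced by a large amount.
Our necessity proof uses the latter states.

The {\it controlled network} is obtained by adding the feedback
$k_i(t)A(s(t)-x_i)$ to node $i$, where $s(t)=\theta_ts_0$ and the gains
$k_i\ge0$ are measurable and locally bounded. Put
\[
g(e,s)=f(s+e)-f(s),\qquad M=L+\mathrm{diag}(k_i).
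\]
With $m$ nodes, the errors $e_i=x_i-s$ satisfy
\begin{equation}\label{pin}
\dot e_i=g(e_i,s(t))-\sum_jM_{ij}(t)\,A\,e_j,\qquad i=1,\dots,m.
\end{equation}
Let $\cM$ be the set of such matrices $M$, of all sizes $m\ge1$, whose
eigenvalues all lie in $[a,b]$. We write $\mathbf e=(e_1,\dots,e_m)$ and
$\|\mathbf e\|^2=\sum_i|e_i|^2$.

\head{Definition 2:} The {\it controlled class} consists of all networks
\eqref{pin} with $s_0\in S$ and $M(t)\in\cM$ for all $t$. It {\it synchronizes
globally} if there are $K_0,\gamma>0$ such that all solutions of all these
networks satisfy
$\|\mathbf e(t)\|^2\le K_0\exp(-\gamma t)\|\mathbf e(0)\|^2$ for $t\ge0$.

\subsection*{B. Mathematical Preliminaries}

The letter $K$ denotes constants that do not depend on the network or its
size. Assumption 1 makes $g$ Lipschitz in $e$ with constant $\ell$, and gives
\begin{equation}\label{g}
|g(e,s)-g(e,s')|\le\ell\,|s-s'|\,|e|,\qquad |g(e,s)-Df(s)e|\le\ell\,|e|^2 .
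\end{equation}
The set $\cM$ is closed under direct sums and under relabeling of the nodes.
It contains the $1\times1$ matrix $(a)$ and the matrices
\[
M_\kappa=aI+\kappa L_2,\qquad
L_2=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad 0\le2\kappa\le b-a .
\]
We call \eqref{pin} with $M=(a)$ the {\it one-node equation}. Its solutions
satisfy $|\dot e|\le\omega|e|$, where $\omega=\ell+a\|A\|$.

For a symmetric $M$ with spectrum in $[0,b]$, and $v_i=(y_i,z_i)$, put
$\|\mathbf v\|_M^2=\|\mathbf v\|^2+\sum_{i,j}M_{ij}\,y_i\cdot y_j$. There are
$\alpha,\beta>0$, independent of $M$, with
\begin{equation}\label{gard}
\mathbf v\cdot(M\otimes A)\mathbf v\ \ge\
\alpha\|\mathbf v\|_M^2-\beta\|\mathbf v\|^2 .
\end{equation}
For $b=\infty$ this follows from $A_1+A_1^T>0$. For $b<\infty$, take
$\alpha=1$ and $\beta=1+b+b\|A\|$.

\head{Definition 3:} Let $\cO$ be a bounded open neighborhood of $S$. A
{\it node function} is a $C^1$ function $V(e,s)$ on $\R^n\times\cO$ such that,
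for some $K$ and with $\nabla=\nabla_e$,
\[
K^{-1}|e|^2\le V\le K|e|^2,\qquad|\partial_sV|\le K|e|^2,\qquad
|\nabla V(u,s)-\nabla V(v,s)|\le K|u-v| .
\]
Its {\it uncoupled derivative} and its {\it link dissipation} are
\begin{align*}
\dot V(e,s)&=\partial_sV(e,s)\,f(s)+\nabla V(e,s)\cdot g(e,s),\\
G_s(u,v)&=\big(\nabla V(u,s)-\nabla V(v,s)\big)\cdot A(u-v).
\end{align*}
If $G_s\ge0$, its {\it dissipation distance} is
\[
d_s(e)=\inf\Big\{\sum_{j=1}^r\sqrt{G_s(p_{j-1},p_j)}\ :\
r\ge1,\ p_j\in\R^n,\ p_0=0,\ p_r=e\Big\}.
\]

If $V$ is $C^2$ in $e$, then $G_s(u,v)$ is the energy of the straight segment
from $v$ to $u$ for the form $w\mapsto w^T\nabla^2V\,A\,w$. Thus $G_s\ge0$
says that this form is nonnegative, and $d_s$ is its geodesic distance from
$0$. The definition by chains avoids second derivatives.

\head{Definition 4:} Let $s_0\in S$ and $\eta>0$. An {\it $\eta$-path over
$s_0$} is an absolutely continuous $\mathbf e(t)$, defined on a compact
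interval of positive length, that solves \eqref{pin} with a piecewise
constant $M(t)\in\cM$ and an additional term $\mathbf w(t)$ on the right,
where for almost every $t$
\[
|\mathbf v\cdot\mathbf w|\le\eta\,\|\mathbf v\|_M\,\|\mathbf e\|_M
\qquad\mbox{for all }\mathbf v .
\]
By the Cauchy--Schwarz inequality, this bound is preserved under direct sums.

\head{Lemma 1:} Suppose that the controlled class synchronizes globally. Then
there are $T,\eta>0$ with $\exp(-2\omega T)\le\frac14$ such that every
$\eta$-path on $[0,T]$, over any $s_0\in S$, satisfies
$\|\mathbf e(T)\|\le\frac12\|\mathbf e(0)\|$.

\head{Proof.} Choose $T$ so large that also $K_0\exp(-\gamma T)\le\frac1{16}$,
and let $\eta\le\alpha/2$. By \eqref{gard},
\[
\tfrac12\tfrac d{dt}\|\mathbf e\|^2\le
(\ell+\beta)\|\mathbf e\|^2-\tfrac\alpha2\|\mathbf e\|_M^2 ,
\]
so $\int_0^T\|\mathbf e\|_M^2\,dt\le K\|\mathbf e(0)\|^2$. Let $\mathbf e^0$
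solve \eqref{pin} with the same $M(t)$ and initial value. Then
$\mathbf v=\mathbf e-\mathbf e^0$ satisfies
\[
\tfrac12\tfrac d{dt}\|\mathbf v\|^2
\le(\ell+\beta)\|\mathbf v\|^2-\alpha\|\mathbf v\|_M^2
+\eta\|\mathbf v\|_M\|\mathbf e\|_M
\le(\ell+\beta)\|\mathbf v\|^2+\tfrac{\eta^2}{4\alpha}\|\mathbf e\|_M^2 .
\]
Gronwall's inequality gives
$\|\mathbf e(T)\|\le(\frac14+K\eta)\|\mathbf e(0)\|$. Take $\eta$ small.\done

The second lemma isolates the nodes with small errors. Fix a smooth
$\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$.
For $0<\nu\le1$ put $\vartheta(t)=\chi(\nu\log t)$, $\vartheta(0)=1$, and
\[
\tau(y,z)=\big(\vartheta(|y|)\,y,\ \vartheta(|z|)\,z\big).
\]
The map $\tau$ is smooth and is the identity for $|e|\le\exp(-2/\nu)$. Hence
\begin{equation}\label{tau}
|\tau(e)|\le|e|,\qquad|e-\tau(e)|\le\exp(2/\nu)\,|e|^2 .
\end{equation}

\head{Lemma 2:} Let $H$ be symmetric and block diagonal with respect to
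$(y,z)$, and let $F(e)=\frac12\tau(e)^TH\tau(e)$. For $e=(y,z)$ and
$e'=(y',z')$ write $u=\tau(e)$ and $u'=\tau(e')$. Then
\begin{align}
\big|\nabla F(e)\cdot g(e,s)-u^THDf(s)u\big|&\le K\nu\|H\|\,|e|^2,\label{T1}\\
\big|(\nabla F(e)-\nabla F(e'))\cdot A(e-e')-(u-u')^THA(u-u')\big|
&\le K\nu\|H\|\,|y-y'|^2,\label{T2}
\end{align}
with $K$ independent of $\nu$, $H$ and $s$.

\head{Proof.} We may take $\|H\|=1$. We have
$|t\vartheta'|+|t^2\vartheta''|\le K\nu$, and so
$|\vartheta(t)-\vartheta(t')|\le K\nu|\log(t/t')|$. Put
$\vartheta_0=\vartheta(|e|)$. Since $|y|\log(|e|/|y|)\le|e|$, and likewise
for $z$,
\[
u=\vartheta_0e+O(\nu|e|),\qquad\nabla F(e)=\vartheta_0^2He+O(\nu|e|).
\]
If $\vartheta_0\ne0$, then $|e|\le\exp(-1/\nu)\le\nu$. Now \eqref{T1} follows
from \eqref{g}.

Only the $y$-parts $\tau_1,F_1,H_1$ of $\tau,F,H$ enter \eqref{T2}. We have
$D\tau_1=\vartheta(|y|)I+O(\nu)$ and $|y|\,D^2\tau_1=O(\nu)$, hence
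$\nabla^2F_1=\vartheta(|y|)^2H_1+O(\nu)$. Assume $|y|\ge|y'|$ and
$\Delta=y-y'\ne0$, and let $h(t)=\vartheta(|y-t\Delta|)$. Integrating along
the segment, the left side of \eqref{T2} is at most
\[
\Big(\int_0^1h^2-\Big(\int_0^1h\Big)^2\Big)\,|\Delta^TH_1A_1\Delta|
+K\nu|\Delta|^2 .
\]
With $k=|\Delta|/|y|\le2$ we have $|1-kt|\le|y-t\Delta|/|y|\le1$. The
variance of $h$ is therefore at most
\[
\int_0^1|h-h(0)|\,dt\ \le\ K\nu\int_0^1-\log|1-kt|\,dt\ \le\ 4K\nu .
\]
This proves \eqref{T2}.\done

\section*{\centering III. EXACT NETWORK SYNCHRONIZATION CRITERIA}

\subsection*{A. Global Synchronization of Controlled Networks}

The usual converse theorem gives each network its own Lyapunov function of
$mn$ variables. We show that a single node function serves the whole class.

\head{Theorem 1:} Under Assumptions 1 and 2, the controlled class
synchronizes globally if and only if there are a node function $V$ and $c>0$
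such that
\begin{equation}\label{NI}
\sum_i\dot V(e_i,s)-\sum_{i,j}M_{ij}\,\nabla V(e_i,s)\cdot Ae_j\ \le\
-c\,\|\mathbf e\|^2
\end{equation}
for all $s\in\cO$, $M\in\cM$ and $\mathbf e$. In that case $V$ can be chosen
of the form $V_1(y,s)+V_2(z,s)$.

\head{Proof.} The left side of \eqref{NI} is the derivative of
$\sum_iV(e_i,s)$ along \eqref{pin}, so the condition is sufficient. For
necessity, take $T$ and $\eta$ from Lemma 1.

\medskip
{\it Step 1: An additive function that never increases.} Fix $s_0\in S$. On
$Z=[0,T]\times\R^n$ put
\[
W_-(t,e)=\exp(-2\omega(T-t))|e|^2,\qquad
W_+(t,e)=\tfrac14\exp(2\omega t)|e|^2 .
\]
Then $W_-\le W_+$. We claim that some function $W$ with $W_-\le W\le W_+$
satisfies
\begin{equation}\label{mono}
\Delta(W):=\sum_iW(t_1,e_i(t_1))-\sum_iW(t_0,e_i(t_0))\le0
\end{equation}
for every $\eta$-path over $s_0$ on every interval $[t_0,t_1]\subset[0,T]$.

The functions between $W_-$ and $W_+$ form a convex set $\mathcal B$ that is
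compact in the product topology, and each condition \eqref{mono} is closed.
If the claim fails, finitely many conditions $\Delta_1,\dots,\Delta_r$ are
already incompatible. The image of $\mathcal B$ under
$(\Delta_1,\dots,\Delta_r)$ can then be strictly separated from the
nonpositive orthant. This gives $m_j\ge0$ with
$\min_{\mathcal B}\sum_jm_j\Delta_j>0$. After perturbing and scaling, the
$m_j$ are integers.

Take $m_j$ copies of the $j$th path. Each node of each copy traces an arc in
$Z$. At each point of $Z$, match arcs ending there with arcs starting there,
until one of the two kinds is exhausted. The matched terms cancel in
$\sum_jm_j\Delta_j$, and no point carries both an unmatched end and an
unmatched start. Choosing $W=W_-$ at the former and $W=W_+$ at the latter
gives
\begin{equation}\label{ends}
\sum_{\rm unmatched\ ends}W_-\ >\ \sum_{\rm unmatched\ starts}W_+ .
\end{equation}
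Join the matched arcs. Using the one-node equation, continue each unmatched
start backward to time $0$ and each unmatched end forward to time $T$. We
obtain finitely many curves defined on all of $[0,T]$. Apart from finitely
many times, they are coupled by a relabeled direct sum of matrices of $\cM$.
They therefore form one $\eta$-path $\mathbf e$. Since $|\dot e|\le\omega|e|$
on the added pieces, \eqref{ends} gives
$\|\mathbf e(T)\|^2>\frac14\|\mathbf e(0)\|^2$. This contradicts Lemma 1 and
proves the claim.

\medskip
{\it Step 2: Measurability.} Let $W^*$ be the upper semicontinuous envelope
of $W$. It is Borel measurable, and $W\le W^*\le W_+$. We show that $W^*$
satisfies \eqref{mono} for every $(\eta/2)$-path with constant $M$.

By Gronwall's inequality, such a path is either identically zero, which is a
trivial case, or bounded away from zero. Choose
$(t_i',p_i)\to(t_1,e_i(t_1))$ with $W(t_i',p_i)\to W^*(t_1,e_i(t_1))$, and let
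$t'=\min\{t_1,t_1',\dots,t_m'\}$. Move $p_i$ back from time $t_i'$ to time
$t'$ by the one-node equation, obtaining $p_i'$. Then
$W(t_i',p_i)\le W(t',p_i')$ and $\mathbf p'-\mathbf e(t')\to0$. Hence
\[
\mathbf e(t)+\frac{t-t_0}{t'-t_0}\,\big(\mathbf p'-\mathbf e(t')\big),
\qquad t_0\le t\le t',
\]
is eventually an $\eta$-path. Step 1 gives
$\sum_iW(t_i',p_i)\le\sum_iW^*(t_0,e_i(t_0))$, and we pass to the limit.

\medskip
{\it Step 3: Removal of the time variable.} Let $\mathbf e$ solve \eqref{pin}
with a constant $M\in\cM$ and a reference $s'(t)$ that stays within $\rho$ of
$\theta_ts_0$. Let $B=\mathrm{diag}(B_1,B_2)$ with $\|B-I\|\le\rho$. Then
$B\mathbf e=(Be_i)_i$ solves the equation over $s_0$ with the additional term
\[
w_i=Bg(e_i,s')-g(Be_i,\theta_ts_0)-\sum_jM_{ij}(BA-AB)e_j .
\]
The matrix $BA-AB$ has only a $yy$-block, of norm at most $K\rho$. With
\eqref{g} this gives
$|\mathbf v\cdot\mathbf w|\le K\rho\|\mathbf v\|_M\|B\mathbf e\|_M$. Fix
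$\rho\le\frac1{10}$ with $K\rho\le\eta/2$, so that Step 2 applies to
$B\mathbf e$.

Cover $S$ by finitely many open sets
$O_j=\{s:\max_{0\le t\le T}|\theta_ts-\theta_ts_j|<\rho\}$, $s_j\in S$, and let
$W_j$ be the function $W^*$ belonging to $s_j$. Choose smooth $\zeta_j\ge0$,
compactly supported in $O_j$, whose sum is at most $1$ and equals $1$ near
$S$. Since $S$ is compact and invariant, it has a bounded open neighborhood
$\cO$ on which $\sum_j\zeta_j(\theta_{-t}s)=1$ for $0\le t\le T$. Define
\[
U(e,s)=\sum_j\int_0^T\zeta_j(\theta_{-t}s)\,W_j(t,e)\,dt .
\]
This function is Borel in $e$ and $C^2$ in $s$. It satisfies
$|\partial_s^kU|\le K|e|^2$ for $k\le2$, and $U\ge K^{-1}|e|^2$ for $s\in\cO$.

Let $s\in\cO$, and let $\mathbf e$ solve \eqref{pin} with constant $M$ and
reference $\theta_ts$. If $\zeta_j(\theta_{-t}s)\ne0$ and $0\le t\le T-h$, then
$B\mathbf e$, shifted to the interval $[t,t+h]$, is an $(\eta/2)$-path over
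$s_j$. Hence
\[
\sum_iW_j(t+h,Be_i(h))\le\sum_iW_j(t,Be_i(0)).
\]
This compares the integral over $[h,T]$ in $\sum_iU(Be_i(h),\theta_hs)$ with
the integral over $[0,T-h]$ in $\sum_iU(Be_i(0),s)$. Bounding the two
remaining integrals by $W_+$ and $W_-$, we get for $0<h<T$
\begin{multline}\label{U}
\sum_iU(Be_i(h),\theta_hs)-\sum_iU(Be_i(0),s)\\
\le h\Big(\tfrac14\exp(2\omega h)\|B\mathbf e(h)\|^2
-\exp(-2\omega h)\|B\mathbf e(0)\|^2\Big).
\end{multline}

{\it Step 4: Separation of variables.} This step is needed only if $z$ is
present, so $b=\infty$. Fix $s\in\cO$ and $t>0$, and put
$\mathcal U(\mathbf e)=U(e_1,s)+U(e_2,s)$. Apply \eqref{U} with $B=I$,
$M=M_\kappa$ and $h=t/\kappa$. As $\kappa\to\infty$, the maps
$\mathbf e(0)\mapsto\mathbf e(h)$ are uniformly bi-Lipschitz, and they and
their inverses converge locally in $C^1$ to $J_t=\exp(-tL_2\otimes A)$ and its
inverse. Integrate \eqref{U} against a nonnegative continuous function of
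compact support, change variables, and let $\kappa\to\infty$. This gives
$\mathcal U\circ J_t\le\mathcal U$ almost everywhere.

The map $J_t$ commutes with common translations of the two nodes. Every
mollification $U_\varepsilon$ of $U(\cdot,s)$ therefore satisfies the same
inequality, and does so everywhere by continuity. Differentiate at $t=0$ and
let $e_1\to e_2$. The Hessian $H$ of $U_\varepsilon$ then satisfies
\[
y^TH_{yy}A_1y+z^TH_{zy}A_1y\ge0\qquad\mbox{for all }y,z .
\]
Since $A_1$ is invertible, $H_{zy}=0$. Letting $\varepsilon\to0$ and omitting
$s$, we find
\begin{equation}\label{rect}
U(y,z)+U(y',z')=U(y,z')+U(y',z)\qquad\mbox{for almost all }(y,y',z,z').
\end{equation}

{\it Step 5: Smoothing.} Let $B_1,B_2$ be independent random matrices with
smooth densities supported within $\rho$ of the identity. For $y\ne0$ and
$z\ne0$ put
\[
V(y,z,s)=\E\,U(B_1y,B_2z,s).
\]
The vector $B_1y$ has a smooth density that depends smoothly on $y\ne0$. By
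scaling, the $i$th derivative of this density in $y$ has $L^1$ norm at most
$K|y|^{-i}$. The same holds for $B_2z$. Hence
\[
|\partial_y^i\partial_z^j\partial_s^kV|\le K|e|^2|y|^{-i}|z|^{-j}
\qquad(i,j,k\le2).
\]
If $z$ is absent, setting $V(0,s)=0$ gives a node function.

If $z$ is present, then $V$ and its $s$-derivatives satisfy \eqref{rect} for
all nonzero arguments. Letting $y'\to0$ there gives
$|\partial_s^kV(y,z)-\partial_s^kV(y,z')|\le K(|z|^2+|z'|^2)$. So
$V_1=\lim_{z\to0}V$ exists, together with its $s$-derivatives, and likewise
$V_2=\lim_{y\to0}V$. Letting $y',z'\to0$ in \eqref{rect} gives $V=V_1+V_2$.
The $y$-derivatives of $V$ may now be evaluated at $|z|=|y|$, so
$|\partial_y^i\partial_s^kV_1|\le K|y|^{2-i}$, and similarly for $V_2$.
Setting $V_1(0,s)=V_2(0,s)=0$ gives a node function.

Finally, start from a state whose parts $y_i,z_i$ are all nonzero. Average
\eqref{U} over $B$, divide by $h$ and let $h\to0$. Since
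$\frac34(1-\rho)^2\ge\frac12$, we obtain \eqref{NI} with $c=\frac12$. By
continuity it holds at all states.\done

\subsection*{B. Elimination of the Graph}

Inequality \eqref{NI} still ranges over infinitely many graphs. They can be
removed without loss.

\head{Theorem 2:} Let $V$ be a node function, $c>0$ and $s\in\cO$. Then
\eqref{NI} holds for all $M\in\cM$ and all $\mathbf e$ if and only if the
following condition holds.
\begin{itemize}
\item[(a)] For $b=\infty$:
\begin{equation}\label{geo}
G_s\ge0\qquad\mbox{and}\qquad
\dot V(e,s)+c|e|^2\le a\,d_s(e)^2\quad\mbox{for all }e .
\end{equation}
\item[(b)] For $b<\infty$: there are maps $\phi,\psi$ from $\R^n$ to a real
Hilbert space, vanishing at $0$, such that for all $u,v,e$
\begin{equation}\label{feat}
\begin{aligned}
G_s(u,v)&\ge|\phi(u)-\phi(v)|^2-|\psi(u)-\psi(v)|^2,\\
\dot V(e,s)+c|e|^2&\le a|\phi(e)|^2-b|\psi(e)|^2 .
\end{aligned}
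\end{equation}
\end{itemize}

\head{Proof.} Write $G=G_s$ and $q(e)=\dot V(e,s)+c|e|^2$. Then \eqref{NI}
reads
\begin{equation}\label{NI2}
\sum_iq(e_i)\le\sum_{i<j}c_{ij}G(e_i,e_j)+\sum_ik_iG(e_i,0).
\end{equation}

{\it Sufficiency.} Condition \eqref{geo} implies \eqref{feat} with $\phi=d_s$
and the $\psi$-terms omitted, because $|d_s(u)-d_s(v)|^2\le G(u,v)$. Under
\eqref{feat}, the right side of \eqref{NI2} is at least
\[
\sum_{i,j}M_{ij}\big(\phi(e_i)\cdot\phi(e_j)-\psi(e_i)\cdot\psi(e_j)\big)
\ge\sum_i\big(a|\phi(e_i)|^2-b|\psi(e_i)|^2\big)\ge\sum_iq(e_i).
\]
We also record a bound. Both $|q(e)|$ and $|G(e,0)|$ are at most $K|e|^2$. So
\eqref{feat} bounds both $|\phi|^2-|\psi|^2$ and $b|\psi|^2-a|\phi|^2$ from
above by $K|e|^2$. Since $a<b$,
\begin{equation}\label{phib}
|\phi(e)|+|\psi(e)|\le K|e|,
\end{equation}
with $K$ independent of $s$. This also holds for $\phi=d_s$, $\psi=0$.

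\medskip
{\it Necessity in {\rm(a)}.} Taking $M=M_\kappa$ and $\kappa\to\infty$ gives
$G\ge0$. Let $p_0=0,p_1,\dots,p_r=e$ be a chain, and put $p_j=e$ for
$r<j\le m$. Set
\[
D_j=\sqrt{G(p_{j-1},p_j)}+m^{-2},\qquad D=\sum_{j=1}^mD_j,\qquad
w_j=\frac{amD}{D_j}.
\]
Consider the path graph in which node $1$ is pinned with gain $w_1$ and nodes
$j-1,j$ are linked with weight $w_j$. For $u\in\R^m$ and $u_0=0$, the
Cauchy--Schwarz inequality gives
\[
u_i^2\le\Big(\sum_jw_j^{-1}\Big)\sum_jw_j(u_j-u_{j-1})^2=\frac{u^TMu}{am}.
\]
Summing over $i$ shows that $M\in\cM$. With $e_j=p_j$, \eqref{NI2} gives
$\sum_jq(p_j)\le\sum_jw_jD_j^2=amD^2$. Divide by $m$, let $m\to\infty$, and
take the infimum over chains. We obtain $q(e)\le a\,d_s(e)^2$.

\medskip
{\it Necessity in {\rm(b)}.} Fix distinct points $p_0=0,p_1,\dots,p_r$. Given
$\mu_k\ge0$ $(1\le k\le r)$ and $\pi_{kl}\ge0$ $(0\le k<l\le r)$, let
$D_\mu=\mathrm{diag}(\mu_k)$. Let $Q_\pi$ be the $r\times r$ matrix of the form
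$\sum\pi_{kl}(u_k-u_l)^2$ with $u_0=0$. We claim that
\begin{equation}\label{sdp}
aD_\mu\le Q_\pi\le bD_\mu\quad\Longrightarrow\quad
\sum\pi_{kl}G(p_k,p_l)-\sum\mu_kq(p_k)\ge0 .
\end{equation}
Both matrix inequalities are strict for $\mu_k=1$, $\pi_{0k}=(a+b)/2$ and all
other $\pi_{kl}=0$. By convexity, approximation and scaling, it is enough to
prove \eqref{sdp} for positive integers $\mu_k$.

Place a group of $\mu_k$ nodes at $p_k$ and pin each with gain
$\pi_{0k}/\mu_k$. Link each node of group $k$ to each node of group $l$ with
weight $\pi_{kl}/(\mu_k\mu_l)$. On vectors constant on each group, the
resulting $M$ has the eigenvalues of $D_\mu^{-1}Q_\pi$. On vectors supported
in group $k$ with zero sum, it has the eigenvalue $(Q_\pi)_{kk}/\mu_k$. So
$M\in\cM$, and \eqref{NI2} gives \eqref{sdp}.

By strict feasibility, Lagrange duality applies to \eqref{sdp}. It gives
positive semidefinite matrices $\Phi,\Psi$ such that
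\[
\sum\pi_{kl}G(p_k,p_l)-\sum\mu_kq(p_k)\ \ge\
\mathrm{tr}\,\Phi(Q_\pi-aD_\mu)+\mathrm{tr}\,\Psi(bD_\mu-Q_\pi)
\]
for all $\mu,\pi\ge0$. Write $\Phi,\Psi$ as Gram matrices of vectors
$\phi(p_k),\psi(p_k)$. Comparing the coefficients of $\pi_{kl}$ and $\mu_k$
gives \eqref{feat}, and hence \eqref{phib}, on $\{p_0,\dots,p_r\}$.

The pairs of symmetric kernels $\Phi(u,v),\Psi(u,v)$ on $\R^n$ bounded by
$K^2|u||v|$ form a compact set in the product topology. Positive
semidefiniteness and \eqref{feat} are closed conditions on these kernels, and
any finite number of them can be met. So all can be met at once. Every
positive semidefinite kernel is the Gram kernel of a map into a Hilbert
space, which gives $\phi$ and $\psi$.\done

\subsection*{C. Synchronization of Free Networks}

\head{Theorem 3:} Let $0<a<b\le\infty$, and let Assumptions 1 and 2 hold. The
following statements are equivalent.
\begin{itemize}
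\item[(i)] The free class synchronizes uniformly.
\item[(ii)] The controlled class synchronizes globally.
\item[(iii)] There are a node function $V$ and $c>0$ such that, for every
$s\in\cO$, condition (a) or (b) of Theorem 2 holds, according as $b=\infty$
or $b<\infty$.
\end{itemize}

\head{Proof.} Theorems 1 and 2 show that (ii) and (iii) are equivalent.

\medskip
{\it {\rm(i)} implies {\rm(ii)}.} Fix a controlled network with $m$ nodes, an
initial error, and a time $t_1$. Freeze its weights after $t_1$, so that they
are bounded. We replace the controller by $R=N-m$ additional nodes and use the
following weights:
\begin{itemize}
\item $a/N+(R/N)c_{ij}$ between the original nodes $i$ and $j$;
\item $k_i/N$ between the original node $i$ and each added node;
\item $(a-\sum_ik_i/N)/R$ between any two added nodes.
\end{itemize}
They are nonnegative for large $N$. Vectors supported on the added nodes with
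zero sum have Laplacian eigenvalue $a$. A vector orthogonal to these has the
form $(u,0)$ with $u\in\R^m$, up to a constant vector. Put
$Q(u)=N^{-1}\sum_{i<j\le m}(u_i-u_j)^2$. The Laplacian form of this vector and
its squared distance from the constant vectors are, respectively,
\[
aQ(u)+\tfrac RN\,u^TMu\qquad\mbox{and}\qquad Q(u)+\tfrac RN\,|u|^2 .
\]
Their ratio lies in $[a,b]$, so the new network belongs to the free class.

Start the added nodes at $s_0$ and node $i$ at $s_0+e_i(0)$. The hypothesis
of \eqref{sync} holds for large $N$. The added nodes keep a common state
$x_0(t)$. As $N\to\infty$, the equations for $x_0$ and $x_i-x_0$ converge to
$\dot s=f(s)$ and \eqref{pin}. By the second expression above,
$\sum_{i=1}^N|x_i(t)-\bar x(t)|^2\to\|\mathbf e(t)\|^2$. Thus \eqref{sync}
gives the estimate of Definition 2 at $t_1$, with the same $K_0$ and $\gamma$.

\medskip
{\it {\rm(ii)} implies {\rm(i)}.} Take $V=V_1+V_2$ from Theorem 1 and, for each
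$s$, take $\phi,\psi$ as in the proof of Theorem 2. For a free network, let
$\langle\cdot\rangle$ denote the average over the nodes, and put
\[
s=\bar x,\quad e_i=x_i-s,\quad u_i=\tau(e_i),\quad
\sigma^2=\langle|e_i|^2\rangle,\quad\sigma_u^2=\langle|u_i|^2\rangle,\quad
\mathcal D=N^{-1}\|\mathbf e\|_L^2 .
\]
The parameter $\nu$ in $\tau$ will be chosen later. Constants $K$ do not
depend on it, while constants $K_\nu$ may. We work at times when $s\in\cO$ and
$\sigma\le1$. Since $\langle e_i\rangle=0$, the vector
$r=\langle g(e_i,s)\rangle$ satisfies $|r|\le\ell\sigma^2$, and
\[
\dot s=f(s)+r,\qquad\dot e_i=g(e_i,s)-r-\sum_jL_{ij}Ae_j .
\]
By \eqref{tau},
\begin{equation}\label{means}
\sigma_u\le\sigma,\qquad|\langle u_i\rangle|\le K_\nu\sigma^2,\qquad
\langle|e_i|\rangle\le\sigma_u+K_\nu\sigma^2 .
\end{equation}
By \eqref{gard},
\begin{equation}\label{e1}
\tfrac d{dt}\sigma^2\le2(\ell+\beta)\sigma^2-2\alpha\mathcal D .
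\end{equation}

Let $\mathcal V=\langle V(e_i,s)\rangle$. The eigenvalue bounds and
\eqref{feat} give
\[
\frac1N\sum_{i<j}c_{ij}G_s(e_i,e_j)\ge
\big\langle a|\phi(e_i)|^2-b|\psi(e_i)|^2\big\rangle
-a\,|\langle\phi(e_i)\rangle|^2 .
\]
The terms of $\dot{\mathcal V}$ that contain $r$ are $O(\sigma^3)$. So
\eqref{feat}, \eqref{phib} and \eqref{means} yield
\begin{equation}\label{e2}
\dot{\mathcal V}\le-c\sigma^2+K\sigma_u^2+K_\nu\sigma^3 .
\end{equation}
The loss $K\sigma_u^2$ comes from the zero eigenvalue of $L$. To compensate
for it, let $\xi_i$ be independent standard Gaussian variables and put
\[
\Xi=N^{-1/2}\sum_i\xi_iu_i,\qquad\mathcal W=\E\,V(\Xi,s).
\]
Then $\mathcal W$ is a $C^1$ function of the state, and
$0\le\mathcal W\le K\sigma^2$.

Fix a time. Let $V_\varepsilon$ be mollifications of $V(\cdot,s)$, and let $H$
be a limit point of $\E\nabla^2V_\varepsilon(\Xi)$ as $\varepsilon\to0$. It is
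symmetric and block diagonal, with $\|H\|\le K$. Gaussian integration by parts
gives
\begin{equation}\label{stein}
\E\,[\nabla V(\Xi',s)\cdot Y]=\E\,[H\Xi'\cdot Y]
\end{equation}
for every centered jointly Gaussian pair $(\Xi',Y)$ in which $\Xi'$ has the
law of $\Xi$. In particular, $\nabla_{u_i}\mathcal W=Hu_i/N$. With $F$ as in
Lemma 2, this means
$\dot{\mathcal W}=\E\,\partial_sV(\Xi,s)\dot s+
\langle\nabla F(e_i)\cdot\dot e_i\rangle$. Lemma 2 now gives
\[
\dot{\mathcal W}\le\Gamma(L)+K\nu\mathcal D+K\sigma^3,
\]
where
\[
\Gamma(L)=\E\,\partial_sV(\Xi,s)f(s)+\langle u_i^THDf(s)u_i\rangle
-\frac1N\sum_{i,j}L_{ij}\,u_i^THAu_j .
\]

We bound $\Gamma$ by applying \eqref{NI} to two random nodes. Let
$\tilde L=L+(a/N)\mathbf 1\mathbf 1^T$. Its spectrum lies in $[a,b']$ for some
finite $b'\in(a,b]$, so $\tilde L=a(I-P)+b'P$ with $0\le P\le I$. Let
$\Xi_1,\Xi_2$ be independent centered Gaussian vectors with covariances
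\[
\frac1N\sum_{i,j}(I-P)_{ij}\,u_iu_j^T\qquad\mbox{and}\qquad
\frac1N\sum_{i,j}P_{ij}\,u_iu_j^T .
\]
Both $\Xi_1\pm\Xi_2$ have the law of $\Xi$. Apply \eqref{NI} to these two
states, with $M=M_\kappa$ and $2\kappa=b'-a$, and take expectations. The two
nodes contribute equally, so
\[
\E\,\dot V(\Xi,s)-\E\big[\nabla V(\Xi_1+\Xi_2,s)\cdot A(a\Xi_1+b'\Xi_2)\big]
\le-c\sigma_u^2 .
\]
By \eqref{g}, \eqref{stein} and $\E|\Xi|^3\le K\sigma^3$, the left side equals
$\Gamma(\tilde L)+O(\sigma^3)$. Moreover,
$\Gamma(L)-\Gamma(\tilde L)=a\langle u_i\rangle^THA\langle u_i\rangle$, which
is at most $K_\nu\sigma^4$ by \eqref{means}. Therefore
\begin{equation}\label{e3}
\dot{\mathcal W}\le-c\sigma_u^2+K\nu\mathcal D+K_\nu\sigma^3 .
\end{equation}

Take the same $K$ in \eqref{e2} and \eqref{e3}, and set
\[
\mathcal F=\mathcal V+\frac Kc\,\mathcal W+\epsilon\sigma^2,\qquad
\epsilon=\frac c{8(\ell+\beta)} .
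\]
Fix $\nu$ with $K^2\nu/c\le2\alpha\epsilon$. Then \eqref{e1}, \eqref{e2} and
\eqref{e3} give $\dot{\mathcal F}\le-\frac34c\sigma^2+K_\nu\sigma^3$. Hence
$\dot{\mathcal F}\le-\frac c2\sigma^2$ as long as $s\in\cO$ and
$\sigma\le\sigma_0$, with $\sigma_0$ independent of the network. Also
$\mathcal F$ is comparable to $\sigma^2$, uniformly over the networks.

It remains to keep $s$ in $\cO$. Let the closed $2\rho_0$-neighborhood of $S$
lie in $\cO$. By asymptotic stability there are $\delta_1\le\rho_0$ and $T_1$
such that orbits of $f$ starting within $\delta_1$ of $S$ stay within $\rho_0$
of $S$ and are within $\delta_1/2$ of $S$ at time $T_1$. If $|r|$ stays small
enough, Gronwall's inequality keeps $s$ within $\delta_1/2$ of such an orbit
for a time $T_1$, and the argument can be repeated. Initially
$\sigma\le\delta$ and $|s-s_0|\le\delta$. While $\mathcal F$ decreases, we have
$\sigma\le K\delta$ and $|r|\le K\delta^2$. For small $\delta$, the conditions
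$s\in\cO$ and $\sigma\le\sigma_0$ therefore persist for all time, and
\eqref{sync} follows.\done

\head{Remarks:} For $b=\infty$ and $V=\frac12e^TPe$ with $P>0$, condition
\eqref{geo} becomes
\[
PA+A^TP\ge0,\qquad e^TP\big(f(s+e)-f(s)-aAe\big)\le-c|e|^2 .
\]
This is the classical quadratic condition of [9,10,13], restricted to $s$ near
$S$. Theorem 3 shows that it becomes necessary when quadratic forms are
replaced by node functions and $e^TPAe$ by $d_s(e)^2$. The search for $V$ is
still a convex problem, since \eqref{NI} is linear in $V$.

Suppose next that $S$ is a hyperbolic attracting periodic orbit and that (iii)
holds. In the proof above $r$ decays exponentially, so $s$ approaches $S$ when
$\delta$ is small. The asymptotic phase is $C^1$ near $S$ [22], and its
derivative along $s$ is $1+O(|r|)$. All nodes therefore converge to one time
shift of the periodic solution. This gives synchronization with asymptotic
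phase, which [1, Theorem 1] treats for time-invariant networks.

\subsection*{D. Two Examples}

Let $b=\infty$, and let $a^*$ be the infimum of those $a$ for which the free
class synchronizes uniformly. If $V$ does not depend on $s$, it is enough to
check \eqref{geo} for $s\in S$. By \eqref{g}, it then holds near $S$ with a
smaller $c$.

\head{Example 1:} Consider the Stuart--Landau oscillator
$f(x)=Jx+w(|x|)x$ in $\R^2$, where $J$ is the rotation by $\pi/2$ and
$w(r)=1-r^2$ for $r\le2$. For $r>2$, let $w$ continue smoothly, remain
negative and be eventually constant. Let $A=I$ and let $S$ be the unit circle.
The variational flow of one node is bounded, so the transverse linearization
decays exponentially for every $a>0$. Nevertheless, {\it the free class
synchronizes uniformly if and only if $a>1/4$.}

Take $V=|e|^2/2$, so that $d_s(e)=|e|$. For $|s|=1$ and $r=|s+e|$,
\[
\dot V=\tfrac12\,w(r)\,(|e|^2+r^2-1).
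\]
This is nonpositive for $r\ge1$. For $r<1$, the bound $|e|\le1+r$ gives
$\dot V\le r(1-r)|e|^2\le|e|^2/4$. So (iii) holds for $a>1/4$. If $a\le1/4$,
a single node pinned with gain $1/4$ belongs to the controlled class. It has
the solution $x(t)=-s(t)/2$, so (ii) fails.

\head{Example 2:} Consider excitable nodes of FitzHugh--Nagumo type, coupled
through the first variable:
\[
\dot y=p(y)-z,\qquad\dot z=h(y)-\varepsilon z,\qquad
A=\mathrm{diag}(1,0),\qquad S=\{0\}.
\]
Here $\varepsilon>0$, and $p,h$ are $C^2$ with bounded first and second
derivatives. Assume that $p(0)=h(0)=0$, $p'(0)<0$, $\inf h'>0$ and $p(1)>0$. We
show that
\begin{equation}\label{ex}
\lim_{\varepsilon\to0}a^*(\varepsilon)=a_0:=\sup_{y\ne0}\
\frac{p(y)\,h(y)}{\Big(\int_0^y\sqrt{h'(v)}\,dv\Big)^2}.
\end{equation}

The function $V=\int_0^yh+z^2/2$ has $\dot V=p(y)h(y)-\varepsilon z^2$ and
$d_0=|\int_0^y\sqrt{h'}|$. It satisfies \eqref{geo} for every $a>a_0$. Thus
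$a^*(\varepsilon)\le a_0$ for all $\varepsilon$.

Conversely, suppose that (i) holds for a fixed $a$ along a sequence
$\varepsilon\to0$. For each such $\varepsilon$ we obtain $V=V_1+V_2$ satisfying
\eqref{geo}. Put $P=V_1'$ and $Q=V_2'$ at $s=0$. Since $G_0\ge0$, the function
$V_1$ is convex, and so $\varrho(y)=P(y)/h(y)>0$ for $y\ne0$. From
$d_0^2\le yP(y)$ we get
\[
P(y)\big(p(y)-ay-z\big)+Q(z)\big(h(y)-\varepsilon z\big)\le0 .
\]
Take $z=\pm\varepsilon^{-1/2}$ and put $\mu_\pm=Q(z)/z$. For fixed $y\ne0$, the
inequality becomes
\[
z\,h(y)\,\big[(1+o(1))\mu_\pm-(1+o(1))\varrho(y)\big]\le0 .
\]
For fixed $y>0>y'$ it follows, up to factors $1+o(1)$, that
\[
\mu_+\le\varrho(y)\le\mu_-\le\varrho(y')\le\mu_+ .
\]
Hence $\mu_+>0$ and $P/\mu_+\to h$ pointwise. Now use \eqref{geo} at $z=0$. For
every partition $0=y_0,\dots,y_r=y$,
\[
P(y)p(y)\le a\Big(\sum_j\sqrt{(P(y_j)-P(y_{j-1}))(y_j-y_{j-1})}\Big)^2 .
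\]
Divide by $\mu_+$, let $\varepsilon\to0$, and refine the partition. This gives
$a\ge a_0$ and proves \eqref{ex}.

Three simpler tests all miss this threshold.
\begin{itemize}
\item The linearization is stable on every network, with Lyapunov function
$\sum_i(h'(0)y_i^2+z_i^2)$. It predicts the threshold $0$.
\item If every node is pinned with gain at least $a>a_1:=\sup_yp(y)/y$, the
explicit $V$ above proves global synchronization for arbitrary additional
links. Yet $a_0/a_1$ can be arbitrarily large. Keep $p$ fixed, and let $h'-1$
be a nonnegative bump of integral $\Lambda$ on a subinterval of $(0,1)$ of
length $1/\Lambda$. Then $\int_0^1\sqrt{h'}\le2$, so
$a_0\ge p(1)(1+\Lambda)/4$. Thus $d_s(e)^2$ cannot be replaced by $G_s(e,0)$
in \eqref{geo}.
\item A quadratic $V$ with $G_0\ge0$ splits as $V_1+V_2$ with $P$ linear. The
limit $P/\mu_+\to h$ would then force $h$ to be linear. For nonlinear $h$, the
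threshold certified by quadratic node functions therefore tends to infinity
as $\varepsilon\to0$, while $a^*\le a_0$.
\end{itemize}

\section*{\centering IV. CONCLUSIONS}

For undirected networks with nonnegative weights, and under Assumptions 1 and
2, we have characterized the eigenvalue bounds that guarantee size-independent
synchronization under arbitrary time variation. Uniform synchronization of the
free networks from a mean-square neighborhood is equivalent to uniform global
synchronization of the controlled networks. Both hold exactly when one node
function satisfies \eqref{geo} or \eqref{feat}. When only the algebraic
connectivity is prescribed, weighted paths pinned at one end already force the
distance inequality in \eqref{geo}.

These criteria concern a whole class of networks, and a particular network may
synchronize when its class does not. Exact criteria for directed links, for
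time-varying inner coupling, and for synchronization of free networks from
arbitrary initial states are not obtained here.

\section*{\centering REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

[1] J. L\"u and G. Chen, ``A time-varying complex dynamical network model and
its controlled synchronization criteria,'' {\it IEEE Trans. Autom. Control},
vol. 50, pp. 841--846, 2005.

[2] D. Ghosh, M. Frasca, A. Rizzo, S. Majhi, S. Rakshit, K. Alfaro-Bittner and
S. Boccaletti, ``The synchronized dynamics of time-varying networks,''
{\it Phys. Rep.}, vol. 949, pp. 1--63, 2022.

[3] L. M. Pecora and T. L. Carroll, ``Master stability functions for
synchronized coupled systems,'' {\it Phys. Rev. Lett.}, vol. 80,
pp. 2109--2112, 1998.

[4] D. J. Stilwell, E. M. Bollt and D. G. Roberson, ``Sufficient conditions
for fast switching synchronization in time-varying network topologies,''
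{\it SIAM J. Appl. Dyn. Syst.}, vol. 5, pp. 140--156, 2006.

[5] Y. Zhang and S. H. Strogatz, ``Designing temporal networks that
synchronize under resource constraints,'' {\it Nat. Commun.}, vol. 12, 3273,
2021.

[6] R. Jeter, A. Boateng, M. Porfiri and I. Belykh, ``Rate-selective
synchronization in switching networks: when timing meets structure,''
arXiv:2611.03355, 2026.

[7] W. Lu, F. M. Atay and J. Jost, ``Synchronization of discrete-time
dynamical networks with time-varying couplings,'' {\it SIAM J. Math. Anal.},
vol. 39, pp. 1231--1259, 2007.

[8] C. I. del Genio, M. Romance, R. Criado and S. Boccaletti,
``Synchronization in dynamical networks with unconstrained structure
switching,'' {\it Phys. Rev. E}, vol. 92, 062819, 2015.

[9] C. W. Wu and L. O. Chua, ``Synchronization in an array of linearly coupled
dynamical systems,'' {\it IEEE Trans. Circuits Syst. I}, vol. 42,
pp. 430--447, 1995.

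[10] C. W. Wu, ``Synchronization in arrays of coupled nonlinear systems with
delay and nonreciprocal time-varying coupling,'' {\it IEEE Trans. Circuits
Syst. II}, vol. 52, pp. 282--286, 2005.

[11] V. N. Belykh, I. V. Belykh and M. Hasler, ``Connection graph stability
method for synchronized coupled chaotic systems,'' {\it Physica D}, vol. 195,
pp. 159--187, 2004.

[12] H. Jard\'on-Kojakhmetov, C. Kuehn and I. P. Longo, ``Persistent
synchronization of heterogeneous networks with time-dependent linear diffusive
coupling,'' arXiv:2305.05747, 2023.

[13] T. Chen, X. Liu and W. Lu, ``Pinning complex networks by a single
controller,'' {\it IEEE Trans. Circuits Syst. I}, vol. 54, pp. 1317--1326,
2007.

[14] M. Arcak and E. D. Sontag, ``A passivity-based stability criterion for a
class of interconnected systems and applications to biochemical reaction
networks,'' arXiv:0705.3188, 2007.

[15] V. Andrieu, B. Jayawardhana and S. Tarbouriech, ``Some results on
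exponential synchronization of nonlinear systems,'' {\it IEEE Trans. Autom.
Control}, vol. 63, pp. 1213--1219, 2018.

[16] H. Mangesius and J.-C. Delvenne, ``On Lyapunov functions and gradient
flow structures in linear consensus systems,'' arXiv:1412.6794, 2014.

[17] M. Feinberg and R. Lavine, ``Thermodynamics based on the Hahn--Banach
theorem: the Clausius inequality,'' {\it Arch. Rational Mech. Anal.}, vol. 82,
pp. 203--293, 1983.

[18] E. H. Lieb and J. Yngvason, ``The physics and mathematics of the second
law of thermodynamics,'' {\it Phys. Rep.}, vol. 310, pp. 1--96, 1999.

[19] N. V. Krylov, ``On the rate of convergence of finite-difference
approximations for Bellman's equations with variable coefficients,''
{\it Probab. Theory Related Fields}, vol. 117, pp. 1--16, 2000.

[20] J. Sun, S. Boyd, L. Xiao and P. Diaconis, ``The fastest mixing Markov
process on a graph and a connection to a maximum variance unfolding problem,''
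{\it SIAM Rev.}, vol. 48, pp. 681--699, 2006.

[21] P. Diaconis and L. Saloff-Coste, ``Logarithmic Sobolev inequalities for
finite Markov chains,'' {\it Ann. Appl. Probab.}, vol. 6, pp. 695--750, 1996.

[22] J. Guckenheimer, ``Isochrons and phaseless sets,'' {\it J. Math. Biol.},
vol. 1, pp. 259--273, 1975.

}
\end{document}
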